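# NAGAEV AND ROSENTHAL INEQUALITIES UNDER DEPENDENCE: A PROOF WITHOUT BLOCKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the maximal Nagaev and Rosenthal-type inequalities of Liu, Xiao and Wu (2013) for centered stationary causal processes with a finite moment of order $p>2$ and summable functional dependence measures of that order. Both inequalities follow from a single bound on the amount by which the maximal partial sum exceeds a given level, and that bound comes from Taylor's formula. The proof uses no blocking or truncation, and it does not rely on the corresponding inequalities for independent variables.

*Key words and phrases:* Functional dependence measure, martingale, maximal inequality, Nagaev inequality, Rosenthal inequality.

## 1. Introduction

Two classical inequalities describe the size of a sum whose terms have only finitely many moments. Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) with mean zero and $\|X_1\|_p=(\mathbb E|X_1|^p)^{1/p}<\infty$ for some $p>2$. Put $S_i=X_1+\cdots+X_i$ and $S_n^*=\max_{i\le n}|S_i|$, and write $c_p,c_p'$ for positive constants, not always the same, that depend on $p$ alone. The Nagaev inequality (Nagaev (1979); see Borovkov (1972) for the maximum) reads

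$$
\mathbb P(S_n^*\ge x)\le c_p\frac{n\|X_1\|_p^p}{x^p}+2\exp\Big(-\frac{c_p'x^2}{n\|X_1\|_2^2}\Big),\qquad x>0. \tag{1.1}
$$

The inequality of Rosenthal (1970) reads

$$
\|S_n\|_p\le c_p\big(n^{1/2}\|X_1\|_2+n^{1/p}\|X_1\|_p\big). \tag{1.2}
$$

Johnson, Schechtman and Zinn (1985) showed that the constant in (1.2) can be taken of order $p/\log p$.

Liu, Xiao and Wu (2013) extended both inequalities to causal processes. They write the process as a sum of finitely dependent components, cut each component into blocks, and apply the inequalities for independent variables to the odd and the even blocks. For the tail bound they also control the oscillation inside blocks, share the level $x$ among the components by means of weights, and group the components along lacunary sequences that vary with the strength of the dependence. Wu and Wu (2016) and Zhang and Wu (2017) developed this method for weighted and for high-dimensional sums. The closest recent result is Lemma 8.2 of Jirak and Wu (2026), a weighted maximal bound obtained by adding the contributions of the individual lags. They too refer to the blocking argument. Our comparison with their proof rests on that description, as their Appendix K was not available to us.

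Here we prove both theorems of Liu, Xiao and Wu (2013) by one argument that needs no blocks. We estimate the shifted moment $\|(S_n^*-y)_+\|_p$, where $u_+=\max(u,0)$. For a single component this takes one application of Taylor's formula, with a test function that is exponential on the left and grows like a power on the right. Minkowski's inequality then adds the components. The only results we quote, beyond elementary inequalities, are Doob's $L^p$ inequality and the martingale convergence theorem. In particular, (1.1) and (1.2) come out as special cases.

Several ingredients have earlier sources. The decomposition by lags and its reverse martingale structure are taken from Liu, Xiao and Wu (2013). Pinelis (1980, 2012) derived Rosenthal-type inequalities from a Taylor recursion for martingales with bounded conditional variances. Stepping back beyond the range of dependence inside such an expansion is familiar from normal approximation; see Chen and Shao (2004). Shifted moments as test functions, and the subadditivity of the resulting bounds, appear in Pinelis (2006, 2014). Rio (2017) combined a related subadditivity with truncation to prove Nagaev-type inequalities for martingales. Our contribution is the recursion (2.9) below, which yields the Gaussian term and the polynomial term together.

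From now on we consider the process

$$
X_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i), \tag{1.3}
$$

where the $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d. and $g$ is measurable. Let $X_j'$ be obtained from $X_j$ by replacing $\varepsilon_0$ with an independent copy. The functional dependence measures of Wu (2005) and their tail sums are

$$
\theta_{j,q}=\|X_j-X_j'\|_q,\qquad \Theta_{m,q}=\sum_{j\ge m}\theta_{j,q}.
$$

Our standing assumptions are

$$
p>2,\qquad \mathbb EX_1=0,\qquad 0<\|X_1\|_p<\infty,\qquad \Theta_{0,p}<\infty, \tag{1.4}
$$

the case $X_1=0$ being trivial. Section 2 contains the bound for shifted moments. The Rosenthal and Nagaev-type inequalities are deduced in Sections 3 and 4, and Section 5 removes stationarity.

## 2. A Shifted Moment Inequality

We use the abbreviations

$$
\beta=\frac12-\frac1p,\qquad K=\frac{3p}{\log p},\qquad w_j=\{1+(p-1)j\}^{\beta}.
$$

Set $X_{k,-1}=0$ and, for $j\ge0$,

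$$
X_{k,j}=\mathbb E(X_k\mid\varepsilon_{k-j},\ldots,\varepsilon_k),\qquad D_{k,j}=X_{k,j}-X_{k,j-1},\qquad d_{j,q}=\|D_{k,j}\|_q .
$$

By stationarity $d_{j,q}$ does not depend on $k$. Since $D_{j,j}=\mathbb E(X_j-X_j'\mid\varepsilon_0,\ldots,\varepsilon_j)$, Jensen's inequality gives, for $q\in\{2,p\}$,

$$
d_{j,q}\le\theta_{j,q}\quad(j\ge0),\qquad d_{0,q}\le\|X_1\|_q. \tag{2.1}
$$

The two scales of the problem are

$$
V_n=Kn^{1/2}\sum_{j=0}^n d_{j,2},\qquad
W_n=6Kn^{1/p}\sum_{j=0}^n w_jd_{j,p}+3\{(p-1)n\}^{1/2}\sum_{j>n}d_{j,p}.
$$

**Proposition 1.** *Assume* (1.3) *and* (1.4). *For all $n\ge1$ and $t>0$,*

$$
\|(S_n^*-2tV_n)_+\|_p\le 3V_n\,t^{-1}e^{-t^2/2}+W_n. \tag{2.2}
$$

We shall use an inequality of Rio (2009): martingale differences $\xi_1,\ldots,\xi_m$ in $L^p$ satisfy

$$
\|\xi_1+\cdots+\xi_m\|_p^2\le\|\xi_1\|_p^2+(p-1)\sum_{k=2}^m\|\xi_k\|_p^2. \tag{2.3}
$$

Its proof is short enough to recall. Suppose that $\mathbb E(Y\mid X)=0$ and $\|X\|_p>0$, and put $\psi(s)=\mathbb E|X+sY|^p\ge\psi(0)>0$. Then $\psi'(0)=0$, and Hölder's inequality gives $(\psi^{2/p})''\le(2/p)\psi^{2/p-1}\psi''\le2(p-1)\|Y\|_p^2$. Hence $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. This also holds when $X=0$, and (2.3) follows by induction.

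The next lemma is the main step.

**Lemma 1.** *Let $p>2$, and let $\xi_1,\ldots,\xi_n$ be martingale differences with $\|\xi_k\|_2\le\sigma$ and $\|\xi_k\|_p\le b$. Put $M_k=\xi_1+\cdots+\xi_k$, with $M_k=0$ for $k\le0$. Suppose that, for some integer $j\ge0$, each $\xi_k$ is independent of $M_{k-j-1}$. Then, for all $t>0$,*

$$
\big\|(|M_n|-tKn^{1/2}\sigma)_+\big\|_p\le Kn^{1/2}\sigma\,t^{-1}e^{-t^2/2}+2Kn^{1/p}w_jb. \tag{2.4}
$$

**Proof of Lemma 1.** We may assume $\sigma>0$. Let $Z$ be exponential with mean one, let $h>0$, and define

$$
f(u)=\mathbb E(u+hZ)_+^p=h^{-1}e^{u/h}\int_u^\infty v_+^p\,e^{-v/h}\,dv. \tag{2.5}
$$

The first expression shows that $f$ is $C^2$, that $f$ and $f'$ are nonnegative and convex, and that $f(u)\ge u_+^p$. It also shows that $f^{(i)}(u)=O(1+|u|^{p-i})$ for $i=0,1,2$, so all expectations below are finite. The second expression gives an upper bound for $f$ and the identity $hf'(u)=f(u)-u_+^p$. Differentiating the identity, we have altogether

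$$
u_+^p\le f(u)\le\Gamma(p+1)h^pe^{u/h},\qquad hf''(u)\le f'(u). \tag{2.6}
$$

Since $u+r$ is a convex combination of $Ku/(K-1)$ and $Kr$,

$$
(u+r)_+^{p-2}\le\Big(\frac K{K-1}\Big)^{p-2}u_+^{p-2}+K^{p-2}|r|^{p-2}. \tag{2.7}
$$

From $K-1\ge2p/\log p$ and $K\ge p^{3/4}$ we get $\{K/(K-1)\}^{p-2}\le e^{p/(K-1)}\le p^{1/2}\le K^2/p$ and $p(p-1)\le pK^2\le2^pK^2$. Replace $u$ by $u+hZ$ in (2.7), multiply by $p(p-1)$, take expectations, and use (2.6). The result is

$$
f''(u+r)\le\frac{K^2}{ph}f'(u)+(2K)^p|r|^{p-2},\qquad u,r\in\mathbb R. \tag{2.8}
$$

Fix $1\le k\le n$ and $u\in\mathbb R$. For $0\le s\le1$, the variable $R_s=M_{k-1}-M_{k-j-1}+s\xi_k$ is a sum of at most $j+1$ martingale differences. By (2.3) and Hölder's inequality, $\mathbb E(\xi_k^2|R_s|^{p-2})\le(w_jb)^p$. Put

$$
a=\frac{K^2\sigma^2}{2ph},\qquad B=(2Kw_jb)^p.
$$

Now expand $f(u+M_k)$ about $u+M_{k-1}$. The linear term has mean zero, so

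$$
\begin{aligned}
\mathbb Ef(u+M_k)-\mathbb Ef(u+M_{k-1})
&=\int_0^1(1-s)\,\mathbb E\big[\xi_k^2f''(u+M_{k-j-1}+R_s)\big]\,ds\\
&\le a\,\mathbb Ef'(u+M_{k-j-1})+B/2\\
&\le a\,\mathbb Ef'(u+M_{k-1})+B/2 .
\end{aligned}
$$

The first inequality uses (2.8) and the independence of $\xi_k$ and $M_{k-j-1}$. The second is Jensen's inequality for the convex function $f'$. Since $f(v)+af'(v)\le f(v+a)$, we arrive at

$$
\mathbb Ef(u+M_k)\le\mathbb Ef(u+a+M_{k-1})+B/2. \tag{2.9}
$$

Thus removing one summand costs a shift $a$ and an additive constant $B/2$.

Let $y=tKn^{1/2}\sigma$. Applying (2.9) $n$ times, and then (2.6), gives

$$
\mathbb E(M_n-y)_+^p\le f(na-y)+nB/2\le\Gamma(p+1)h^pe^{(na-y)/h}+nB/2 .
$$

Choose $h=Kn^{1/2}\sigma/(pt)$, so that $(na-y)/h=-pt^2/2$. The same bound holds for $-M_n$. Moreover $2\Gamma(p+1)\le p^p$, because equality holds at $p=2$ and $(\log\Gamma)'(p+1)\le\log(p+1)\le1+\log p$. Adding the two bounds yields

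$$
\mathbb E(|M_n|-y)_+^p\le(ph)^pe^{-pt^2/2}+nB,
$$

and (2.4) follows on taking $p$th roots. $\square$

**Proof of Proposition 1.** By martingale convergence, $X_k=\sum_{j\ge0}D_{k,j}$ almost surely. Hence

$$
S_n^*\le\sum_{j\ge0}T_j,\qquad\text{where } T_j=\max_{i\le n}\Big|\sum_{k=1}^iD_{k,j}\Big|.
$$

Fix $j$ and reverse time by setting $\xi_k=D_{n+1-k,j}$. The variable $D_{i,j}$ is a function of $\varepsilon_{i-j},\ldots,\varepsilon_i$, and its conditional mean given $(\varepsilon_l)_{l>i-j}$ is zero. So the $\xi_k$ are martingale differences for the filtration $\sigma(\varepsilon_l:l\ge n+1-k-j)$. Their partial sum $M_{k-j-1}$ depends only on $(\varepsilon_l)_{l>n+1-k}$ and is therefore independent of $\xi_k$. Thus Lemma 1 applies with $\sigma=d_{j,2}$ and $b=d_{j,p}$.

We have $T_j\le|M_n|+\max_{k\le n}|M_k|$, and $(|M_k|-y)_+$ is a nonnegative submartingale. Doob's inequality gives, for every $y\ge0$,

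$$
\|(T_j-2y)_+\|_p\le\Big(1+\frac p{p-1}\Big)\|(|M_n|-y)_+\|_p\le3\|(|M_n|-y)_+\|_p. \tag{2.10}
$$

For $j\le n$ take $y=y_j=tKn^{1/2}d_{j,2}$ and bound the right side by (2.4). For $j>n$ take $y=y_j=0$ and use $\|M_n\|_p\le\{(p-1)n\}^{1/2}d_{j,p}$, which follows from (2.3). Since $\sum_jy_j=tV_n$,

$$
(S_n^*-2tV_n)_+\le\sum_{j\ge0}(T_j-2y_j)_+ ,
$$

and Minkowski's inequality gives (2.2). $\square$

## 3. A Rosenthal-type Inequality

**Theorem 1.** *Assume* (1.3) *and* (1.4). *For all $n\ge1$,*

$$
\begin{aligned}
\|S_n^*\|_p\le{}& n^{1/2}\Big[\frac{12p}{\log p}\sum_{j=1}^n\theta_{j,2}+3(p-1)^{1/2}\sum_{j>n}\theta_{j,p}+\frac{12p}{\log p}\|X_1\|_2\Big]\\
&+n^{1/p}\Big[\frac{26p(p-1)^{1/2}}{\log p}\sum_{j=1}^nj^{1/2-1/p}\theta_{j,p}+\frac{18p}{\log p}\|X_1\|_p\Big].
\end{aligned} \tag{3.1}
$$

Theorem 1 of Liu, Xiao and Wu (2013) is (3.1) with the larger constants $87,3,29,87,29$ in place of $12,3,12,26,18$. When $X_i$ depends on $\varepsilon_i$ alone, the three sums vanish and we recover (1.2) with a constant of order $p/\log p$.

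**Proof of Theorem 1.** Taking $t=1$ in (2.2) gives

$$
\|S_n^*\|_p\le(2+3e^{-1/2})V_n+W_n\le4V_n+W_n .
$$

Now insert (2.1), together with $w_0=1$ and $w_j\le(pj)^\beta\le\{2(p-1)\}^{1/2}j^\beta$ for $j\ge1$, and note that $18\sqrt2<26$. $\square$

## 4. A Nagaev-type Inequality

For $q,y>0$ let $G_q(y)=\sum_{j\ge1}\exp(-j^qy^2)$. Below, $C_1$ and $C_2$ are positive constants that may depend on the process but not on $n$ or $x$. An exponential term with a vanishing denominator in its exponent is read as zero. The following is Theorem 2 of Liu, Xiao and Wu (2013).

**Theorem 2.** *Assume* (1.3) *and* (1.4), *and let $n\ge1$ and $x>0$.*

(i) *Put $\mu_j=(j^{p/2-1}\theta_{j,p}^p)^{1/(p+1)}$. If $\nu=\sum_{j\ge1}\mu_j<\infty$, then*

$$
\mathbb P(S_n^*\ge x)\le c_p\frac n{x^p}\big(\nu^{p+1}+\|X_1\|_p^p\big)+4\sum_{j\ge1}\exp\Big(-\frac{c_p'\mu_j^2x^2}{n\nu^2\theta_{j,2}^2}\Big)+2\exp\Big(-\frac{c_p'x^2}{n\|X_1\|_2^2}\Big). \tag{4.1}
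$$

(ii) *If $\Theta_{m,p}=O(m^{-\alpha})$ with $\alpha>1/2-1/p$, then*

$$
\mathbb P(S_n^*\ge x)\le\frac{C_1\Theta_{0,p}^p\,n}{x^p}+4G_{1-2/p}\Big(\frac{C_2x}{\sqrt n\,\Theta_{0,p}}\Big). \tag{4.2}
$$

(iii) *If $\Theta_{m,p}=O(m^{-\alpha})$ with $\alpha<1/2-1/p$, then*

$$
\mathbb P(S_n^*\ge x)\le\frac{C_1\Theta_{0,p}^p\,n^{p(1/2-\alpha)}}{x^p}+4G_{(p-2)/(p+1)}\Big(\frac{C_2x}{n^{(2p-1-2\alpha p)/(2+2p)}\,\Theta_{0,p}}\Big). \tag{4.3}
$$

All three parts are consequences of one inequality, which needs only (1.3) and (1.4):

$$
\mathbb P(S_n^*\ge x)\le\Big(\frac{4W_n}x\Big)^p+2\exp\Big(-\frac{x^2}{80V_n^2}\Big). \tag{4.4}
$$

Once (2.1) is inserted, the two scales in (4.4) are essentially those of Jirak and Wu (2026, Lemma 8.2) for unit weights. We therefore claim only the proof as new, and not this form of the bound. When $X_i$ depends on $\varepsilon_i$ alone, (4.4) gives (1.1).

**Proof of Theorem 2.** We begin with (4.4). If $V_n=0$, it follows at once from (2.2) and Markov's inequality. Otherwise put $t=x/(4V_n)$. When $t^2<3$ we have $2e^{-t^2/5}>1$, and there is nothing to prove. When $t^2\ge3$, Markov's inequality and (2.2) give

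$$
\mathbb P(S_n^*\ge x)^{1/p}\le\frac2x\|(S_n^*-x/2)_+\|_p\le\frac3{2t^2}e^{-t^2/2}+\frac{2W_n}x\le\max\Big(e^{-t^2/2},\frac{4W_n}x\Big).
$$

This proves (4.4). It remains to estimate $V_n$ and $W_n$. By (2.1),

$$
W_n\le c_pn^{1/p}(d_{0,p}+\Lambda_n),\qquad\text{where }\Lambda_n=\sum_{j\ge1}\min(j,n)^\beta\theta_{j,p}. \tag{4.5}
$$

(i) Since $j^\beta\theta_{j,p}=\mu_j^{1+1/p}$, we have $\Lambda_n\le\nu^{1+1/p}$. With $d_{0,p}\le\|X_1\|_p$, this gives the first term of (4.1).

Let $L$ be the largest among $\|X_1\|_2$ and the numbers $\nu\theta_{j,2}/\mu_j$ with $1\le j\le n$ and $\mu_j>0$. Note that $\theta_{j,2}=0$ whenever $\mu_j=0$. Then $\sum_{j=1}^n\theta_{j,2}\le L$, so $V_n\le2Kn^{1/2}L$. The exponential term in (4.4) is thus at most $2\exp\{-c_p'x^2/(nL^2)\}$ with $c_p'=1/(320K^2)$. By the definition of $L$, this is bounded by one of the exponential terms in (4.1).

(ii) and (iii). By (2.1), $d_{0,p}\le\Theta_{0,p}$ and $V_n\le Kn^{1/2}\Theta_{0,p}$. Also $\Theta_{0,p}\ge\sum_jd_{j,p}\ge\|X_1\|_p>0$. Using $N^\beta\le\sum_{m=1}^Nm^{\beta-1}$ with $N=\min(j,n)$, we get

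$$
\Lambda_n\le\sum_{m=1}^nm^{\beta-1}\Theta_{m,p}=
\begin{cases}O(1),&\alpha>\beta,\\ O(n^{\beta-\alpha}),&\alpha<\beta.\end{cases} \tag{4.6}
$$

Since $1+p(\beta-\alpha)=p(1/2-\alpha)$, (4.5) and (4.6) give the first terms of (4.2) and (4.3).

The exponential term in (4.4) is at most $2e^{-y^2}$, where $y=C_2x/(\sqrt n\,\Theta_{0,p})$ and $C_2=1/(9K)$. As $e^{-y^2}\le G_q(y)$ for every $q>0$, this proves (4.2). It also proves (4.3), because $G_q$ is decreasing and, for $\alpha<\beta$,

$$
\frac{2p-1-2\alpha p}{2+2p}=\frac12+\frac{p(\beta-\alpha)}{p+1}>\frac12 . \qquad\square
$$

**Remark 1.** If $\Theta_{m,p}=O(m^{-\alpha})$ with $\alpha=1/2-1/p$, the sum in (4.6) is $O(1+\log n)$. Hence

$$
\mathbb P(S_n^*\ge x)\le\frac{C_1\Theta_{0,p}^p\,n(1+\log n)^p}{x^p}+2\exp\Big(-\frac{x^2}{80K^2n\Theta_{0,p}^2}\Big).
$$

For $n\ge2$ this implies the boundary estimate in Remark 1 of Liu, Xiao and Wu (2013), where the logarithm has power $p+1$ and also enters the Gaussian term.

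## 5. Extension to Non-stationary Processes

Let $X_i=g_i(\ldots,\varepsilon_{i-1},\varepsilon_i)$ be centered and in $L^p$, $p>2$, where $g_i$ may now vary with $i$. Let $X_i^{(j)}$ be obtained by replacing $\varepsilon_{i-j}$ with an independent copy. Put $\theta^*_{j,q}=\sup_i\|X_i-X_i^{(j)}\|_q$, and assume that $0<\sum_{j\ge0}\theta_{j,p}^*<\infty$.

Redefine $d_{j,q}=\sup_k\|D_{k,j}\|_q$. Since $D_{k,j}=\mathbb E(X_k-X_k^{(j)}\mid\varepsilon_{k-j},\ldots,\varepsilon_k)$, the bounds (2.1) hold with $\theta^*_{j,q}$ in place of $\theta_{j,q}$ and $\sup_i\|X_i\|_q$ in place of $\|X_1\|_q$. Stationarity was used nowhere else, because Lemma 1 asks only for upper bounds on the norms of the summands. Proposition 1 and Theorems 1 and 2 therefore hold with these substitutions and the same proofs.
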